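# Exact-Critic Offline Policy Learning under System Heterogeneity: A Positive-Divergence Law for LQR and Its Single-Input Converse

Claude

*Autonomous unpublished manuscript*

## Abstract

HeFLO learns one feedback gain for a family of linear quadratic regulators (LQR) from pooled demonstrations. Its update need not be a gradient, and its guarantee gives convergence only to an error floor, above a threshold on the regularisation weight. We study this update with an exact aggregated critic, population data, optimal experts and an exact flow model. We prove that the policy-gradient matrix, as a vector field on the stabilising gains, has positive divergence for every family. With whitened data, the learning flow therefore contracts volume, however heterogeneous the family is. For one input and at least two states we prove a converse. On any ball of stabilising gains, added configurations of arbitrarily small total probability can approximately supply any divergence-free field, while barely changing the deployment cost. For one input and whitened data, the flow has no periodic orbits with two states. With three states, it can approximate the Lorenz system up to a change of coordinates and time, and the iterates can fail to converge at every small step size, even when HeFLO's convergence conditions hold. Finally, the published error floor can be divided by 6, and the stability threshold asymptotically by $\sqrt8$. Single-input examples show that both factors are optimal.

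## 1 Introduction

Offline actor–critic methods evaluate the critic at dataset states, so their update is generally a semi-gradient (Degris et al., 2012). HeFLO (Anonymous, 2026) applies such an update to data from heterogeneous systems and adds a behaviour-cloning regulariser of weight $\alpha$. For LQR, its analysis treats the difference from the true gradient as an arbitrary error of size at most $\varepsilon_{\rm tot}$. It concludes that, for large $\alpha$ and a suitable initialisation, the iterates remain stabilising and approach an error floor.

That error comes from Lyapunov equations, and one may hope that its structure permits a stronger theorem. The iterates might converge to a point, or stability might follow from a threshold that does not involve $\varepsilon_{\rm tot}$. We answer both questions by finding the structure that survives averaging over configurations.

### 1.1 Technical challenges and contributions

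For a single system, the Bellman equation supplies a Lyapunov function for natural policy gradient. An average of critics need not satisfy a Bellman equation, so we look for an inequality that is linear in the update field and thus survives averaging. A converse faces a different difficulty: it must use positive mixture weights, common cost matrices and no additional states.

Our results concern the idealised setting of Section 4.1.

1. **A law for every family.** We express the divergence of the policy-gradient matrix as a sum of non-negative spectral terms (Theorem 1). This holds for any number of states and inputs, with no bound on heterogeneity.
2. **A converse.** For one input and at least two states, whether a field can be approximated on a ball by policy-gradient matrices depends only on its divergence (Theorem 2). The divergence-free part can be changed with almost no effect on the cost or on the second moments of the data.
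3. **The possible dynamics.** For one input, at least two states and whitened data, every flow with negative divergence can be approximated on compact sets, up to coordinates and time, under HeFLO's conditions (Theorem 3). Periodic orbits of the flow are impossible with two states and whitened data. They become possible with two states for every non-scalar data covariance.
4. **Optimal constants.** We determine the best constants in the error floor and in the $\varepsilon_{\rm tot}$-dependence of the stability threshold (Theorem 4).

### 1.2 Related Work

**LQR and domain randomization.** Fazel et al. (2018) prove global convergence of policy gradient and natural policy gradient for one system. Manna et al. (2025) add flow-based cloning to the true gradient. For families of systems, Fujinami et al. (2025) prove global convergence under small heterogeneity, and Pasdar & Adib Yaghmaie (2026) obtain monotone descent for a damped policy iteration. These two methods weight each configuration by its own state covariance. HeFLO uses one dataset covariance for all of them, and its Theorem 1 is the closest result to ours. We know of no earlier version of our divergence identity or its converse.

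**Non-gradient learning.** Imani et al. (2018) show that off-policy semi-gradients can select a poor policy. Nota & Thomas (2020) show that a commonly used policy update is not a gradient. Policy gradient can fail to converge in linear quadratic games (Mazumdar et al., 2019), and replicator learning in matrix games can approximate essentially arbitrary dynamics (Andrade et al., 2021). Our setting has one learner and one cost, and it does not allow arbitrary dynamics.

**Borrowed ideas.** Asking what survives aggregation follows the Sonnenschein–Mantel–Debreu theory of excess demand (Debreu, 1974). The decomposition of divergence-free polynomial fields into shears is due to Andersén (1990). Our change of volume form is an elementary case of the idea of Moser (1965), and the planar argument extends Bendixson's classical criterion. The upper bounds in Theorem 4 use standard inexact-gradient estimates (Friedlander & Schmidt, 2012). The new part of that theorem is their attainment by LQR families.

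## 2 Background

**Notation.** We write $n=n_x$, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. When $n_u=1$, gains are identified with vectors in $\mathbb R^n$. The $C^\ell(\mathcal C)$ norm controls all derivatives of order at most $\ell$ on $\mathcal C$. For a vector field $V$ on gains and $w\in\mathbb R^{n_u}$, put

$$\operatorname{div}_wV(K):=\sum_{j=1}^n w^\top DV(K)[we_j^\top]\,e_j .$$

Summing over an orthonormal basis of vectors $w$ gives the ordinary divergence $\operatorname{div}V$.

**One system.** Consider $x_{t+1}=Ax_t+Bu_t+\omega_t$ with stage cost $x^\top R_xx+u^\top R_uu$ and policy $u=-Kx+\eta$. The noises are independent centred Gaussians with covariances $\Sigma_\omega$ and $\Sigma_\eta$. Throughout, $R_x,R_u,\Sigma_\omega,\Sigma_\eta\succ0$. When $F=A-BK$ has spectral radius below one, define

$$P_K=R_x+K^\top R_uK+F^\top P_KF,\qquad \Sigma^K=F\Sigma^KF^\top+B\Sigma_\eta B^\top+\Sigma_\omega,$$

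$$\Theta_K=R_u+B^\top P_KB,\qquad E_K=R_uK-B^\top P_KF. \tag{2.1}$$

We call $E_K$ the policy-gradient matrix. It is half the natural gradient of Fazel et al. (2018), and it vanishes at the optimal gain.

## 3 Offline Policy Learning for Heterogeneous LQR

### 3.1 Heterogeneous families

A *family* is a probability distribution $\nu$ on a compact set of configurations $\delta=(A,B,\Sigma_\omega)$. The matrices $R_x,R_u,\Sigma_\eta$ are shared. Let $\mathcal K$ be the open set of gains that stabilise every configuration, assumed non-empty. For a family, $E_K$, $\Theta_K$ and $\bar\Sigma^K$ denote the averages of $E_K(\delta)$, $\Theta_K(\delta)$ and $\Sigma^K(\delta)$. The deployment cost is

$$J(K)=\operatorname{Tr}[(R_x+K^\top R_uK)\bar\Sigma^K]+\operatorname{Tr}(R_u\Sigma_\eta). \tag{3.1}$$

### 3.2 Objective and update direction

Let $\Sigma_{\mathcal D}$ and $M_{\mathcal D}$ be the second-moment matrices of the demonstrated states $x$ and pairs $(x,u)$. For a flow model $T(x,\eta)$, HeFLO's objective is

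$$\mathcal L=J+\tfrac\alpha2\mathcal R,\qquad \mathcal R(K)=\mathbb E\|-Kx+\eta-T(x,\eta)\|^2 .$$

With an exact critic, its iteration is

$$K_{k+1}=K_k-\gamma\, g_{\mathcal L}(K_k),\qquad g_{\mathcal L}(K)=2E_K\Sigma_{\mathcal D}+\tfrac\alpha2\nabla\mathcal R(K) \tag{3.2}$$

(Anonymous, 2026, Lemma 2). We call $\dot K=-g_{\mathcal L}(K)$ the *learning flow*. The data are *whitened* if $\Sigma_{\mathcal D}$ is a multiple of $I$. A linear change of state coordinates always achieves this.

## 4 Theoretical Results

### 4.1 Assumptions

**Assumption 1 (Exact critic).** The update is (3.2), with the exact average $E_K$.

**Assumption 2 (Population data from optimal experts).** The data law is $\delta\sim\nu$, $x\sim\mathcal N(0,\Sigma^{K_\delta}(\delta))$ and $u=-K_\delta x+\eta$, where $K_\delta$ is the optimal gain for $\delta$.

**Assumption 3 (Exact flow model).** The map $T(x,\cdot)$ transports $\mathcal N(0,\Sigma_\eta)$ to the law of $u$ given $x$. When $n_u=1$ it is increasing, as every scalar ODE flow is.

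These assumptions hold throughout. They remove every estimation error in HeFLO's analysis. Expanding $\mathcal R$ shows that its minimiser, the cloning warm start, is $K_{\rm bc}=-\mathbb E[ux^\top]\Sigma_{\mathcal D}^{-1}$, and that

$$g_{\mathcal L}(K)=\big(2E_K+\alpha(K-K_{\rm bc})\big)\Sigma_{\mathcal D}. \tag{4.1}$$

**The guarantee under study.** Fix an anchor $K_b$ and a closed Frobenius ball $\mathcal B\subset\mathcal K$ of radius $r'$ about it. Let $\sigma_{\min},\sigma_{\max}$ be the extreme eigenvalues of $\Sigma_{\mathcal D}$. With suprema taken over $\mathcal B$, set

$$L_J=\sup\|\nabla^2J\|,\qquad \mu=\alpha\sigma_{\min}-L_J,\qquad L=\alpha\sigma_{\max}+L_J,$$

$$\epsilon_b^2=\mathcal R(K_b),\qquad D'=(\sqrt{\sigma_{\min}}\,r'-\epsilon_b)^2,\qquad \Xi_K=\tfrac12\nabla J(K)-E_K\bar\Sigma^K,$$

$$\varepsilon_{\rm tot}=2\sup\|E_K\|_F\,\sup\|\bar\Sigma^K-\Sigma_{\mathcal D}\|+2\sup\|\Xi_K\|_F .$$

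Then $\|g_{\mathcal L}-\nabla\mathcal L\|_F\le\varepsilon_{\rm tot}$ on $\mathcal B$. Theorem 1 of Anonymous (2026) assumes

$$\epsilon_b<\sqrt{\sigma_{\min}}\,r',\quad \mathcal R(K_0)<D',\quad \alpha>\max\Big\{\frac{2\big(J(K_0)+4\varepsilon_{\rm tot}^2/\mu\big)}{D'-\mathcal R(K_0)},\frac{2L_J}{\sigma_{\min}}\Big\}. \tag{H}$$

For $\gamma\le1/(2L)$, it concludes that the iterates stay in $\mathcal B$ and that $\mathcal L(K_k)-\min_{\mathcal B}\mathcal L$ is at most a geometrically decaying term plus $3\varepsilon_{\rm tot}^2/\mu$.

### 4.2 The divergence of the algorithm's direction

Fix one system, a stabilising $K$ and $w\in\mathbb R^{n_u}$. The noise-free response to the input impulse $w$ is $(x_0,u_0)=(0,w)$, followed by $x_t=F^{t-1}Bw$ and $u_t=-Kx_t$ for $t\ge1$. Define its cost spectrum by

$$z_t=(R_x^{1/2}x_t,\;R_u^{1/2}u_t),\qquad \Phi(\theta)=\Big\|\sum_{t\ge0}z_te^{\mathrm it\theta}\Big\|^2 .$$

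**Theorem 1 (Positive divergence).** *Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $F$. Then*

$$\operatorname{div}_wE_K=\frac{n-1}2\,w^\top\Theta_Kw+\frac{\Phi(0)+\Phi(\pi)}4+\frac1{4\pi}\sum_{j=1}^n\int_{-\pi}^{\pi}\Phi(\theta)\frac{1-|\lambda_j|^2}{|e^{\mathrm i\theta}-\lambda_j|^2}\,d\theta. \tag{4.2}$$

*Consequently, for every family and every $K\in\mathcal K$,*

$$\operatorname{div}E_K>\tfrac{n-1}2\operatorname{Tr}\Theta_K\ge\tfrac{n-1}2\operatorname{Tr}R_u. \tag{4.3}$$

**Corollary 1 (Volume contraction).** *Suppose $\Sigma_{\mathcal D}=\sigma I$ and $\alpha\ge0$.*

*(i) If a set of gains stays in $\mathcal K$ under the learning flow up to time $t$, its volume is multiplied by at most $\exp\{-\sigma t[(n-1)\operatorname{Tr}R_u+\alpha nn_u]\}$.*

*(ii) If $n=2$ and $n_u=1$, every limit point of a forward trajectory with compact closure in $\mathcal K$ is an equilibrium. In particular, there is no non-constant periodic orbit.*

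The proofs are in Appendix A.1. Part (ii) covers the dimensions of HeFLO's linearised pendulum, with no regulariser and no restriction on the parameter range. It does not assert that trajectories remain in $\mathcal K$.

### 4.3 Main result

**Theorem 2 (Any divergence-free field can be added).** *Let $n_u=1$ and $n\ge2$. Let $\nu_0$ be a family, whose quantities carry a superscript $0$. Let $\mathcal C$ be a closed ball of gains that stabilise all its configurations, and let $X$ be a smooth field with $\operatorname{div}X=0$ on $\mathcal C$.*

*For every integer $\ell\ge2$ and every $\epsilon>0$, one can mix finitely many configurations into $\nu_0$, with total probability at most $\epsilon$, so that $\mathcal C\subset\mathcal K$ and*

$$\|E-E^0-X\|_{C^\ell(\mathcal C)}\le\epsilon,\qquad \Sigma_{\mathcal D}=\Sigma_{\mathcal D}^0,$$

$$\|J-J^0\|_{C^\ell(\mathcal C)}+\|\bar\Sigma-\bar\Sigma^0\|_{C^\ell(\mathcal C)}+\|M_{\mathcal D}-M^0_{\mathcal D}\|\le\epsilon .$$

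*Each added configuration is open-loop stable and satisfies $\|A-I\|+\|B\|\le\epsilon$.*

The proof is in Appendix A.2.

**Remark 1 (The divergence is the only invariant).** For $n_u=1$ and $n\ge2$, let $\mathcal E$ be the $C^\infty(\mathcal C)$ closure of the fields $K\mapsto E_K$, over all families with $\mathcal C\subset\mathcal K$. By Theorem 2, two smooth fields with equal divergence either both belong to $\mathcal E$ or both do not. By Theorem 1, every member has divergence at least $(n-1)R_u/2$.

To describe the dynamics, fix any stabilisable single-input *nominal system*, with optimal gain $K_b$ and stationary covariance $\Sigma_b$ under that gain. Fix $\mathcal B$ and $\alpha$ so that this system alone satisfies (H) with $K_0=K_b$. All sufficiently large $\alpha$ qualify.

Call a finite family *$\epsilon$-admissible* if it gives the nominal system probability at least $1-\epsilon$, has $\Sigma_{\mathcal D}=\Sigma_b$ and $\mathcal B\subset\mathcal K$, and satisfies (H) with the same $\mathcal B$ and $\alpha$ and with $K_0=K_{\rm bc}$.

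**Theorem 3 (Dynamics inside the error floor).** *Let $n_u=1$, $n\ge2$ and $\epsilon>0$.*

*(i) Suppose $\Sigma_b=I$. Let $Y$ be a smooth field on $\mathbb R^n$ with $\operatorname{div}Y<0$, let $Q$ be a closed ball about $0$, and let $\ell\ge2$. There are an $\epsilon$-admissible family, a smooth embedding $\Psi:Q\to\mathcal B$ and a smooth function $\tau>0$ such that*

$$\big\|-\tau\,(D\Psi)^{-1}(g_{\mathcal L}\circ\Psi)-Y\big\|_{C^\ell(Q)}\le\epsilon,\qquad \|\Psi^{-1}(K_{\rm bc})\|\le\epsilon .$$

*(ii) Suppose $\Sigma_b=I$ and $n\ge3$. There are an $\epsilon$-admissible family and $\gamma_0>0$ such that, for every $\gamma\in(0,\gamma_0]$, the iterates started at $K_{\rm bc}$ do not converge.*

*(iii) Suppose $n=2$ and $\Sigma_b$ is not a multiple of $I$. There is an $\epsilon$-admissible family whose learning flow has a non-constant periodic orbit in $\mathcal B$.*

The proof is in Appendix A.3.

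**Remark 2 (Reading Theorem 3).** With whitened data, every learning flow contracts volume. Part (i) gives the single-input converse: every volume-contracting phase portrait occurs approximately. One example is the Lorenz field, whose divergence at the classical parameters is $-41/3$. Parts (ii) and (iii) show what can happen when the dimension or the whitening assumption of Corollary 1(ii) is dropped. In all three parts $\mathcal L$ is strongly convex on $\mathcal B$, because (H) holds.

### 4.4 The optimal constants in HeFLO's guarantee

**Theorem 4 (Optimal threshold and floor).** *For any family with $\mu>0$, any $K_0\in\mathcal B$ and any $\gamma\in(0,1/L]$, the following hold.*

*(i) The iterates remain in $\mathcal B$ if*

$$\mu r'\ge\varepsilon_{\rm tot}+\|\nabla\mathcal L(K_b)\|_F. \tag{4.4}$$

*(ii) Whenever they remain in $\mathcal B$,*

$$\mathcal L(K_k)-\min_{\mathcal B}\mathcal L\le(1-\gamma\mu)^k\big(\mathcal L(K_0)-\min_{\mathcal B}\mathcal L\big)+\frac{\varepsilon_{\rm tot}^2}{2\mu}.$$

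*Conversely, let $n\ge2$, $n_u=1$, $R_x=I$, $R_u=1$ and $\theta\in(0,1)$. For every sufficiently large $\alpha$, the following hold with $K_0=K_{\rm bc}\in\mathcal B$.*

*(iii) Some finite family and ball satisfy (H) and (4.4), and for every $\gamma\in(0,1/(2L)]$,*

$$\liminf_{k\to\infty}\big(\mathcal L(K_k)-\min_{\mathcal B}\mathcal L\big)\ge\theta\,\frac{\varepsilon_{\rm tot}^2}{2\mu}>0 .$$

*(iv) For every $\gamma\in(0,1/(2\alpha+4))$, some finite family and ball satisfy $\gamma\le1/(2L)$ and $\mu r'\ge\theta(\varepsilon_{\rm tot}+\|\nabla\mathcal L(K_b)\|_F)$, yet an iterate destabilises a configuration of positive probability.*

The proof is in Appendix A.4.

**Remark 3 (Comparison).** The floor $3\varepsilon_{\rm tot}^2/\mu$ can be divided by 6 and by no larger constant. For the threshold, take $\epsilon_b=\mathcal R(K_0)=0$ and let $\varepsilon_{\rm tot}$ grow with the other problem constants fixed. To leading order, (H) requires $\alpha\ge\sqrt8\,\varepsilon_{\rm tot}/(\sigma_{\min}r')$. Parts (i) and (iv) show that the optimal coefficient is 1.

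**Remark 4 (Choosing $\alpha$).** In the examples for (iv), $r'$ depends only on $\theta$. The restriction of $J$ to $\mathcal B$ (in $C^2$), the moments $M_{\mathcal D}$ and the error $\epsilon_b$ are arbitrarily close to limits that do not depend on $\alpha$. Hence no locally bounded function of these quantities alone is a sufficient stability threshold for all $\gamma\le1/(2L)$.

### 4.5 Limitations

(i) *Inputs:* Theorem 1 covers any number of inputs, but the converse covers one.

(ii) *Critic:* we use the aggregated critic that HeFLO's analysis targets. Pooled temporal-difference learning need not recover it, and we do not treat finite samples.

(iii) *The examples:* most added configurations are strongly non-normal and have little process noise, and we do not bound their number. They say nothing about typical physical families.

(iv) *Approximation:* Theorem 3(i) does not assert exact conjugacy.

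(v) *Scope:* we do not characterise which positive functions occur as $\operatorname{div}E$. Theorem 4 concerns the update (3.2), not all offline algorithms.

## 5 Conclusion

Averaging exact LQR critics preserves the positive divergence of the policy-gradient matrix. For one input and at least two states, it places no restriction on the divergence-free part, up to approximation. HeFLO's guarantee therefore admits better constants, but it cannot be strengthened to convergence of the iterates, and its stability threshold must account for the gradient mismatch. A multi-input converse remains open.

## A Proof of Theoretical Results

### A.1 The divergence identity

**Proof of Theorem 1.** *Step 1: the Jacobian.* Differentiating the equation for $P_K$ in a direction $\Delta$ gives

$$DP_K[\Delta]=\sum_{t\ge0}(F^t)^\top(\Delta^\top E_K+E_K^\top\Delta)F^t,\qquad DE_K[\Delta]=\Theta_K\Delta-B^\top DP_K[\Delta]F .$$

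All series in this proof converge geometrically. Put $\Delta=we_j^\top$, multiply by $w^\top$ on the left and $e_j$ on the right, and sum over $j$:

$$\operatorname{div}_wE_K=n\,w^\top\Theta_Kw-\sum_{t\ge0}w^\top E_KF^{2t+1}Bw-\sum_{t\ge0}(w^\top E_KF^tBw)\operatorname{Tr}F^{t+1}. \tag{A.1}$$

*Step 2: autocorrelations.* Let $C_k=\sum_{t\ge0}z_t^\top z_{t+k}$. Separate the term $t=0$ and use $P_K=\sum_t(F^t)^\top(R_x+K^\top R_uK)F^t$. This gives $C_0=w^\top\Theta_Kw$ and, for $k\ge1$,

$$C_k=-w^\top R_uKF^{k-1}Bw+w^\top B^\top P_KF^kBw=-w^\top E_KF^{k-1}Bw .$$

Thus (A.1) becomes

$$\operatorname{div}_wE_K=nC_0+\sum_{k\ge1}C_{2k}+\sum_{k\ge1}C_k\operatorname{Tr}F^k. \tag{A.2}$$

*Step 3: the spectrum.* Since $\Phi(\theta)=C_0+2\sum_{k\ge1}C_k\cos k\theta$,

$$\sum_{k\ge1}C_{2k}=\tfrac14\big(\Phi(0)+\Phi(\pi)\big)-\tfrac12C_0 .$$

The Poisson kernel at $\lambda$ has the expansion $1+2\sum_{k\ge1}\operatorname{Re}(\lambda^ke^{-\mathrm ik\theta})$. Therefore

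$$I_j:=\frac1{2\pi}\int_{-\pi}^\pi\Phi(\theta)\frac{1-|\lambda_j|^2}{|e^{\mathrm i\theta}-\lambda_j|^2}\,d\theta=C_0+2\sum_{k\ge1}C_k\operatorname{Re}\lambda_j^k .$$

Because $\operatorname{Tr}F^k=\sum_j\operatorname{Re}\lambda_j^k$, the last sum in (A.2) equals $\frac12\sum_jI_j-\frac n2C_0$. Substitution proves (4.2).

If $w\ne0$, then $\Phi\ge0$ has mean $C_0>0$, so each $I_j$ is positive. Sum over a basis of vectors $w$ and average over $\delta$ to obtain (4.3). Differentiation commutes with the average because the derivatives are jointly continuous in $(K,\delta)$ and the configuration set is compact. ∎

**Proof of Corollary 1.** By (4.1), $\operatorname{div}g_{\mathcal L}=\sigma(2\operatorname{div}E_K+\alpha nn_u)$. Liouville's formula gives (i).

For (ii), the coefficients of $\det(zI-F)=z^2+a_1z+a_0$ are affine in $K$, since $BK$ has rank at most one. Stability means $|a_0|<1$ and $|a_1|<1+a_0$. Hence $\mathcal K$ is convex, and it contains the interior of each Jordan curve lying in it.

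Suppose a limit point $p$ is not an equilibrium. Take a flow box $(t,s)\in(-1,1)^2$ centred at $p$, in which orbits are horizontal lines. Successive crossings $p_i$ of the transversal $\{t=0\}$ are monotone (Teschl, 2012, Section 7.3), so they converge to $p$. The orbit from $p_i$ to $p_{i+1}$ and the transversal segment between these points form a Jordan curve $\Gamma_i$.

This curve divides the box into two pieces, one of which lies inside $\Gamma_i$. For large $i$, the two pieces contain $\{s>1/2\}$ and $\{s<-1/2\}$ respectively. The enclosed area is therefore bounded below by a positive constant. Since $\operatorname{div}g_{\mathcal L}\ge\sigma R_u$, so is the outward flux of $g_{\mathcal L}$ through $\Gamma_i$. But only the transversal segment carries flux, and its length tends to zero. This is a contradiction. ∎

### A.2 Realising divergence-free fields

Here $n_u=1$ and $n\ge2$. A *shear* is a field $y\mapsto f(e^\top y)v$, where $e$ and $v$ are orthonormal.

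**Lemma 1 (Shear decomposition; Andersén, 1990).** *Finite sums of polynomial shears are $C^\ell$-dense among the smooth divergence-free fields on a closed ball.*

*Proof.* Centre the ball at $0$. Approximate the given field in $C^{\ell+1}$ by a polynomial field $V$, and subtract $e_1\int_0^{y_1}\operatorname{div}V(t,y_2,\dots,y_n)\,dt$. The correction is small in $C^\ell$, and the result is polynomial and divergence-free. It remains to decompose a homogeneous divergence-free field $X$ of degree $d$. Constant fields are shears, so let $d\ge1$.

Use the inner product $\langle f,g\rangle=f(\partial)g$ on homogeneous polynomials of equal degree, summed over components. Then $\langle(e^\top y)^dv,Z\rangle=d!\,v^\top Z(e)$. A field $Z$ orthogonal to all these shears is thus everywhere parallel to $y$.

From $y_iZ_j=y_jZ_i$ we obtain $Z=q(y)y$ for a polynomial $q$. Hence $\langle Z,X\rangle=\langle q,\operatorname{div}X\rangle=0$. So $X$ lies in the span of the shears. ∎

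**Lemma 2 (An LQR shear).** *Let $e,v$ be orthonormal, let $h\in(0,1)$ and $b,\Lambda\in\mathbb R$, and let*

$$A=(1-h)I+h\Lambda ev^\top,\qquad B=hbe,\qquad \Sigma_\omega=\sigma^2I .$$

*Write $s=Ke$, $\beta=1+bs$, $M=R_x+R_uK^\top K$ and $m(s)=e^\top R_xe+R_us^2$. If $|bs|\le\frac12$, then $K$ is stabilising and*

$$E_K=R_uK-\frac b{1+\beta-h\beta}\Big[(1-h)e^\top M+\frac{m(s)(\Lambda v^\top-bK)}{\beta(2-h\beta)}\Big], \tag{A.3}$$

$$\Sigma^K=\frac{hb^2\Sigma_\eta}{\beta(2-h\beta)}\,ee^\top+\sigma^2\sum_{t\ge0}F^t(F^t)^\top. \tag{A.4}$$

*Proof.* We have $F=aI+e\xi$, where $a=1-h$ and $\xi=h(\Lambda v^\top-bK)$. Its eigenvalues are $a$ and $\lambda=1-h\beta$, both in $(-1,1)$, and $Fe=\lambda e$.

The row $p=e^\top P_K$ satisfies $p=e^\top M+\lambda pF$. Multiplying by $e$ gives $pe=m(s)/(1-\lambda^2)$. Substituting the equation for $p$ into $pF=ap+(pe)\xi$ gives

$$(1-a\lambda)\,pF=a\,e^\top M+\frac{m(s)}{1-\lambda^2}\,\xi .$$

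Now use $E_K=R_uK-hb\,pF$, together with $1-\lambda^2=h\beta(2-h\beta)$ and $1-a\lambda=h(1+\beta-h\beta)$. This yields (A.3). Equation (A.4) follows from $F^tB=\lambda^tB$. ∎

**Lemma 3 (A family with small states).** *Let $X$ be smooth and divergence-free on $\mathcal C$. There are finite families of open-loop stable systems, all stabilised by every gain in $\mathcal C$, along which*

$$E_K\to R_uK+X(K)\quad\text{and}\quad\bar\Sigma^K\to0\quad\text{in }C^\ell(\mathcal C),$$

$$M_{\mathcal D}\to\operatorname{diag}(0,\Sigma_\eta),\qquad \max_\delta\big(\|A-I\|+\|B\|\big)\to0 .$$

*Proof.* The right side of (A.3) is smooth in $(h,K)$ up to $h=0$, where it equals

$$R_uK-b\Lambda\,m(s)\varphi(bs)\,v^\top+O(b),\qquad \varphi(t)=\frac1{2(1+t)(2+t)}. \tag{A.5}$$

The remainder is $O(b)$ in $C^\ell(\mathcal C)$ and does not depend on $\Lambda$. Every derivative $\varphi^{(d)}(0)=\frac12(-1)^dd!\,(1-2^{-d-1})$ is non-zero. Expanding $\varphi$ in its power series shows that, as $b\to0$,

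$$b^{-d}\sum_{i=0}^d(-1)^{d-i}\binom di\varphi\big((i+1)bs\big)\to\varphi^{(d)}(0)s^d \tag{A.6}$$

in $C^\ell$ on bounded intervals. We choose the parameters in four steps.

1. *The shears.* Approximate $X$ by a finite sum of shears, using Lemma 1. For each profile $f$, approximate $f/m$ by a polynomial, which is possible because $m>0$. Thus $X$ is close to a finite linear combination of fields $m(s)s^dv^\top$.
2. *The input gains.* Apply (A.6) with $b$ small. Then $X$ is close to a sum $\sum_{j=1}^Na_j\,m_j(s_j)\varphi(b_js_j)v_j^\top$, with all $b_j>0$ as small as desired. Take one system from Lemma 2 for each term, with weight $1/N$ and $\Lambda_j=-Na_j/b_j$. The average of (A.5) is then close to $R_uK+X$.
3. *The parameter $h$.* With all $b_j$ and $\Lambda_j$ fixed, take $h$ small. Then (A.3) is close to its value at $h=0$. Also $\|A-I\|+\|B\|$ and the first term of (A.4) are small.
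4. *The noise.* Take $\sigma$ small. This leaves $E_K$ unchanged and makes the second term of (A.4) small, both in $C^\ell(\mathcal C)$ and at $K=0$.

Finally, each expert costs no more than the zero gain:

$$\operatorname{Tr}\big[(R_x+R_uK_\delta^\top K_\delta)\Sigma^{K_\delta}(\delta)\big]\le\operatorname{Tr}\big[R_x\Sigma^{K}(\delta)\big]\Big|_{K=0}\to0 .$$

So $\mathbb E\|x\|^2$ and $\mathbb E|K_\delta x|^2$ tend to zero, which gives the limit of $M_{\mathcal D}$. ∎

**Proof of Theorem 2.** Fix $q\in(0,1)$ with $q\le\epsilon$. Let $\nu_1$ be a family from Lemma 3 for the field $2X/q$, with data covariance $\Sigma^1_{\mathcal D}$. Once the approximation is good enough, $\Sigma_*=2\Sigma^0_{\mathcal D}-\Sigma^1_{\mathcal D}$ is positive definite.

Let $\nu_2$ be the single system with $A=aI$, $B=0$ and $\Sigma_\omega=(1-a^2)\Sigma_*$, where $a\in(0,1)$ and $1-a\le\epsilon$. It has $E_K=R_uK$, $\Sigma^K=\Sigma_*$ and optimal gain $0$. Set

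$$\nu=(1-q)\nu_0+\tfrac q2\nu_1+\tfrac q2\nu_2 .$$

Then $\Sigma_{\mathcal D}=\Sigma^0_{\mathcal D}$ exactly. Along the sequence of Lemma 3,

$$E\to(1-q)E^0+qR_uK+X,\qquad \bar\Sigma\to(1-q)\bar\Sigma^0+q\Sigma^0_{\mathcal D},$$

$$M_{\mathcal D}\to(1-q)M^0_{\mathcal D}+q\operatorname{diag}(\Sigma_{\mathcal D}^0,\Sigma_\eta).$$

Choose $q$ small first, and then go far enough along the sequence. The estimate for $J$ follows from (3.1). ∎

### A.3 Dynamics under HeFLO's conditions

**Lemma 4 (Continuity of the constants).** *In Theorem 2, suppose that all experts of $\nu_0$ use the gain $K_b$ and that $\mathcal B\subset\mathcal C$. As $\epsilon\to0$, we have $K_{\rm bc}\to K_b$ and $\mathcal R(K_{\rm bc})\le\epsilon_b^2\to0$. Moreover,*

$$\mathcal L\to\mathcal L^0,\qquad g_{\mathcal L}\to g^0_{\mathcal L}+2X\Sigma^0_{\mathcal D}\qquad\text{in }C^\ell(\mathcal C),$$

*and $\Xi\to\Xi^0-X\bar\Sigma^0$ uniformly on $\mathcal C$.*

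*Proof.* Convergence of $M_{\mathcal D}$ gives convergence of $K_{\rm bc}$. Given $x$, the pair $(T(x,\eta),-K_bx+\eta)$ is the increasing coupling of its two marginals, and this coupling minimises mean squared distance. The pair $(-K_\delta x+\eta,-K_bx+\eta)$ has the same conditional marginals. Hence

$$\mathcal R(K_b)\le\mathbb E|(K_\delta-K_b)x|^2=\mathbb E|u+K_bx|^2-\Sigma_\eta .$$

The right side is a continuous function of $M_{\mathcal D}$ that vanishes at $M^0_{\mathcal D}$. The remaining claims follow from (4.1), the definition of $\Xi$, and the identity

$$\mathcal R(K)=\mathcal R(K_{\rm bc})+(K-K_{\rm bc})\Sigma_{\mathcal D}(K-K_{\rm bc})^\top.\qquad∎$$

For the rest of this subsection, gains are written as columns, so $\Sigma_b$ acts on the left. Put $c=2\Theta_{K_b}+\alpha$, computed for the nominal system.

**Lemma 5 (Rescaling).** *Let $X$ be smooth, compactly supported and divergence-free, and let $Q'$ be a closed ball. For every $\epsilon>0$ there are $\kappa>0$ and an $\epsilon$-admissible family such that $K_b+\kappa Q'\subset\mathcal B$, $\|K_{\rm bc}-K_b\|\le\epsilon\kappa$, and*

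$$\big\|\kappa^{-1}g_{\mathcal L}(K_b+\kappa z)-\Sigma_b(cz+2X(z))\big\|_{C^\ell(Q')}\le\epsilon .$$

*Proof.* Apply Theorem 2 to the nominal system, with $\mathcal C=\mathcal B$ and $X_\kappa(K)=\kappa X((K-K_b)/\kappa)$. Fix $\kappa$ and let the tolerance in that theorem tend to zero. By Lemma 4, the rescaled direction tends to

$$\Sigma_b\big(2\kappa^{-1}E^0_{K_b+\kappa z}+\alpha z+2X(z)\big).$$

Since $E^0_{K_b}=0$, Step 1 of Appendix A.1 gives $DE^0_{K_b}=\Theta_{K_b}I$. Hence $\kappa^{-1}E^0_{K_b+\kappa z}\to\Theta_{K_b}z$ in $C^\ell(Q')$ as $\kappa\to0$.

By Lemma 4, the constants in (H) tend to their nominal values, except that $\varepsilon_{\rm tot}$ changes by $O(\sup\|X_\kappa\|)=O(\kappa)$. The inequalities in (H) are strict. It therefore suffices to choose $\kappa$ small and then the tolerance small. ∎

**Proof of Theorem 3.** *(i)* Put $d=-\operatorname{div}Y>0$ and

$$\psi(y)=\Big(\int_0^{y_1}d(t,y_2,\dots,y_n)\,dt,\;y_2,\dots,y_n\Big).$$

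This is a diffeomorphism from $\mathbb R^n$ onto an open set $U$, with $\psi(0)=0$ and $\det D\psi=d$. Define $Z$ on $U$ by $Z\circ\psi=D\psi\,Y/d$. The change-of-variables formula for the divergence gives

$$(\operatorname{div}Z)\circ\psi=\frac{\operatorname{div}(\det D\psi\cdot Y/d)}{\det D\psi}=-1 .$$

Therefore $X_0(z)=-\frac c2(z+nZ(z))$ is divergence-free on $U$.

Since $U$ is diffeomorphic to $\mathbb R^n$, the Poincaré lemma gives a smooth antisymmetric matrix field $H$ with $(X_0)_i=\sum_j\partial_jH_{ij}$. Choose $\chi\in C_c^\infty(U)$ equal to one near $\psi(Q)$, and put $X_i=\sum_j\partial_j(\chi H_{ij})$. This field is compactly supported and divergence-free, and $-(cz+2X)=cnZ$ near $\psi(Q)$.

Apply Lemma 5 with $Q'\supset\psi(Q)$ and a sufficiently small tolerance. The claim holds with $\Psi=K_b+\kappa\psi$ and $\tau=d/(cn)$.

*(ii)* Let $\Omega$ be the planar rotation by $\pi/2$ and put $\xi=(y_1+1,y_2)$. Define $Y$ by

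$$\dot\xi=(1-\|\xi\|^2)\xi+\Omega\xi,\qquad \dot y_j=-3y_j\quad(j\ge3).$$

Its divergence is $2-4\|\xi\|^2-3(n-2)\le-1$. Let $W=(\|\xi\|-1)^2+\sum_{j\ge3}y_j^2$, so that $W(0)=0$. The field $Y$ has no zero on the compact set $S=\{W\le1/4\}$, and $\nabla W\cdot Y<0$ on the shell $\{1/8\le W\le1/4\}$.

Apply (i) with $S$ in the interior of $Q$ and a small tolerance. Then $K_{\rm bc}\in\Psi(S)$, and $g_{\mathcal L}$ has no zero on $\Psi(S)$. Also, the derivative of $W\circ\Psi^{-1}$ along $-g_{\mathcal L}$ is strictly negative on the image of the shell.

By compactness and Taylor's theorem, for all small $\gamma$ a step from the image of the shell decreases $W\circ\Psi^{-1}$, while a step from $\Psi(\{W\le1/8\})$ stays in $\Psi(S)$. The iterates thus never leave $\Psi(S)$. Every step has length at least $\gamma\min_{\Psi(S)}\|g_{\mathcal L}\|>0$, so they do not converge.

*(iii)* The functional $N\mapsto\operatorname{Tr}(\Sigma_b\Omega N)$ vanishes on all symmetric matrices only if $\Sigma_b$ commutes with $\Omega$, which forces $\Sigma_b$ to be scalar. We can therefore choose $N\succ0$ on which it is non-zero. Set

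$$2X(z)=f(z^\top Nz)\,\Omega Nz,$$

with $f$ smooth and compactly supported. This is a rotated gradient, so it is divergence-free.

Consider $V(z)=-\Sigma_b(cz+2X(z))$. Since $\det(cI+f\Omega N)=c^2+f^2\det N>0$, its only zero is the origin, and $\det DV(0)>0$. Choose $f(0)$ so that

$$\operatorname{Tr}DV(0)=-c\operatorname{Tr}\Sigma_b-f(0)\operatorname{Tr}(\Sigma_b\Omega N)>0 .$$

The origin is then a hyperbolic source. The field $V$ points strictly inwards on the boundary of a large disc $Q'$.

Every field sufficiently $C^1$-close to $V$ also points inwards there and has exactly one zero in $Q'$, which is a source. The limit set of any other forward trajectory in $Q'$ is compact and contains no equilibrium. By the Poincaré–Bendixson theorem (Teschl, 2012, Section 7.3), it is a periodic orbit. Lemma 5 supplies a family whose rescaled learning flow is such a field. ∎

### A.4 Proof of Theorem 4

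*(i)* On $\mathcal B$ we have $\mu I\preceq\nabla^2\mathcal L\preceq LI$. Hence $K\mapsto K-\gamma\nabla\mathcal L(K)$ is $(1-\gamma\mu)$-Lipschitz there. If $K_k\in\mathcal B$, then

$$\|K_{k+1}-K_b\|_F\le(1-\gamma\mu)r'+\gamma\|\nabla\mathcal L(K_b)\|_F+\gamma\varepsilon_{\rm tot}\le r'.$$

*(ii)* Write $\nabla_k=\nabla\mathcal L(K_k)$ and $g_k=g_{\mathcal L}(K_k)$. Smoothness and $\gamma L\le1$ give

$$\mathcal L(K_{k+1})-\mathcal L(K_k)\le-\gamma\langle\nabla_k,g_k\rangle+\tfrac\gamma2\|g_k\|_F^2=-\tfrac\gamma2\|\nabla_k\|_F^2+\tfrac\gamma2\|g_k-\nabla_k\|_F^2 .$$

Use $\|g_k-\nabla_k\|_F\le\varepsilon_{\rm tot}$ and $\|\nabla_k\|_F^2\ge2\mu(\mathcal L(K_k)-\min_{\mathcal B}\mathcal L)$, and iterate.

*(iii)* Let $\nu_0$ be the system with $A=0$, $B=0$ and $\Sigma_\omega=I$. It has

$$K_b=0,\qquad E^0_K=K,\qquad \Sigma^K=I,\qquad J^0(K)=n+\Sigma_\eta+\|K\|^2 .$$

Apply Theorem 2 with the constant field $X=-\frac\zeta2e_1^\top$, where $\zeta>0$. By Lemma 4, as the tolerance tends to zero,

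$$g_{\mathcal L}\to(\alpha+2)K-\zeta e_1^\top,\qquad \mathcal L\to n+\Sigma_\eta+\tfrac{\alpha+2}2\|K\|^2,$$

$$\mu\to\alpha-2,\qquad L\to\alpha+2,\qquad \varepsilon_{\rm tot}\to\zeta,\qquad \nabla\mathcal L(0)\to0,\qquad K_{\rm bc}\to0. \tag{A.7}$$

Take $\zeta=r'=1$ and $\mathcal C=\mathcal B$. For large $\alpha$, both (H) and (4.4) hold strictly in the limit, and hence for small tolerance. By (i), the iterates stay in $\mathcal B$.

Let $\bar K=e_1^\top/(\alpha+2)$, and let $\epsilon'$ be the uniform error in the limit for $g_{\mathcal L}$. For small tolerance, $\gamma\le1/(2L)$ implies $\gamma(\alpha+2)<1$, so

$$\|K_{k+1}-\bar K\|\le\big(1-\gamma(\alpha+2)\big)\|K_k-\bar K\|+\gamma\epsilon' .$$

Thus $\limsup_k\|K_k-\bar K\|\le\epsilon'/(\alpha+2)$. The lower limit of the objective gap is therefore at least $1/(2(\alpha+2))-o(1)$, uniformly in $\gamma$. The ratio of this bound to $\varepsilon_{\rm tot}^2/(2\mu)$ tends to $(\alpha-2)/(\alpha+2)$, which exceeds $\theta$ for large $\alpha$.

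*(iv)* Put $r'=(1+\theta)/2$. For large $\alpha$, there is an open interval of values $\zeta$ with $\zeta>\alpha+2$ and $\theta\zeta<(\alpha-2)r'$. Define

$$t_k=\frac\zeta{\alpha+2}\Big(1-\big(1-\gamma(\alpha+2)\big)^k\Big).$$

Choose $\zeta$ in this interval so that no $t_k$ equals 1, which excludes only countably many values. Let $N$ be the first index with $t_N>1$. Let $\mathcal C$ be a ball about $0$ whose radius lies strictly between $\max\{r',t_{N-1}\}$ and 1.

Mix the system $\nu_0$ of part (iii) with weight $q$ of the system $A=0$, $B=e_1$, $\Sigma_\omega=I$. The latter also has optimal gain $0$, and it is stable under $K$ exactly when $|Ke_1|<1$. Apply Theorem 2 to this mixture with $X=-\frac\zeta2e_1^\top$. Letting the tolerance and then $q$ tend to zero gives (A.7) on $\mathcal C$.

The required inequalities for $\gamma$ and $\mu r'$ hold strictly in the limit. The points $t_ke_1^\top$ are the iterates of the limiting update, and they lie in the interior of $\mathcal C$ for $k<N$. Induction therefore gives $K_k\to t_ke_1^\top$ for every $k\le N$. For a sufficiently good approximation, $K_Ne_1>1$, so $K_N$ destabilises a configuration of positive probability. ∎
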